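\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\let\leq\leqslant
\let\geq\geqslant
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}
\newcommand{\LL}{\mathbb L}
\newcommand{\HH}{\mathbb H}
\newcommand{\calO}{\mathcal O}
\newcommand{\calP}{\mathcal P}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\begin{frontmatter}

\title{On the dwell time and Zeno order of piecewise affine and semialgebraic dynamical systems with right-unique Filippov solutions}
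\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the switching behavior of autonomous piecewise affine systems with any number of modes, and more generally of semialgebraic differential inclusions of Filippov type. The only further hypothesis is that solutions are unique in forward time from every state. First, we prove that the solution from a state $\xi$ stays in a single mode, possibly a sliding mode, on an interval $(0,\delta(\xi)]$, where $\delta$ is a positive semialgebraic function. In particular, no solution starts with infinitely many switchings. Next, we prove that accumulations of switching times in forward time are nested at most $\max\{1,n-2\}$ deep, where $n$ is the state dimension. For every $n\geq 2$, this bound is attained by a semialgebraic system.
\end{abstract}

\begin{keyword}
Piecewise affine systems \sep Filippov solutions \sep well-posedness \sep Zeno behavior \sep dwell time \sep Hardy fields.
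\end{keyword}

\end{frontmatter}

\section{Introduction}

A piecewise affine system is obtained by dividing the state space into polyhedra and prescribing an affine vector field on each of them. Relay feedback, dry friction and variable structure control all lead to models of this kind. The vector field usually jumps between neighboring polyhedra, so one has to say what a solution is.

Two answers are in common use. Following Filippov \cite{filippov}, one may convexify the vector field and accept every absolutely continuous solution of the resulting differential inclusion. Following the hybrid systems literature \cite{imura,lootsma}, one may ask for a run of a machine that selects a mode, follows it for a positive time, and then selects again. Solutions of the first kind always exist, but the definition says nothing about their switching times. Solutions of the second kind are the ones that event-driven simulation and mode-by-mode analysis can handle.

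The two kinds are separated by Zeno behavior, that is, by accumulation of switching times. If infinitely many switchings follow immediately after some instant, then there is no next mode to select. This is called left Zeno behavior. If infinitely many switchings precede some instant, which is called right Zeno behavior, then the machine has to be restarted from a limit state. The restarts may accumulate in turn, and so on. The depth of this nesting is the \emph{Zeno order} of the solution.

In this paper, we ask how much of this can happen in a well-posed system. We consider autonomous piecewise affine systems with any number of modes and, more generally, semialgebraic inclusions of Filippov type. We assume only that solutions are right-unique from every state, and we count sliding motions as modes. Our first result, Theorem~\ref{t:dwell}, bounds the time until the next switching from below by a positive semialgebraic function of the state. Left Zeno behavior is therefore impossible. Our second result, Theorem~\ref{t:zeno}, shows that the Zeno order in dimension $n$ is at most $\max\{1,n-2\}$. Thus every Filippov solution of such a system is a run of the hybrid machine with boundedly many levels of restarts. The bound is attained in the semialgebraic class for every $n\geq 2$ (Theorem~\ref{t:sharp}), and by piecewise affine systems for $n=2,3$.

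Our starting point is the work of Thuan and Camlibel \cite{thuan14} on bimodal piecewise affine systems. They gave algebraic conditions that imply both right-uniqueness and the absence of Zeno behavior, and they proposed general piecewise affine systems as a subject for further study. The results below show which part of the link between uniqueness and switching survives when the algebraic conditions and the restriction to two modes are dropped. Without uniqueness, left Zeno solutions occur already for a triple integrator with a relay \cite{pogromsky,schumacher}; see \cite{ivanov} for chattering solutions of smooth bimodal systems. Zeno behavior has been excluded under structural hypotheses for piecewise analytic vector fields \cite{sussmann}, linear complementarity systems \cite{shen}, and continuous conewise linear and piecewise affine systems \cite{camlibel,thuan11}. The closest precedents for our bound concern piecewise constant vector fields, whose trajectories are polygonal. For these, Asarin and Maler \cite{asarin} constructed nested accumulations, and Bournez \cite{bournez} bounded the nesting in terms of the dimension. In optimal control, Boarotto and Sigalotti \cite{boarotto} proved a bound of this type for generic single-input systems. We know of no earlier bound that follows from uniqueness alone.

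The method of \cite{imura,thuan14} compares Taylor coefficients of the modes lexicographically. It does not extend to our setting, because sliding vector fields can be singular at the very states where a mode must be selected. We use instead the transfer theorems of Aschenbrenner, van den Dries and van der Hoeven \cite{adh,adh24} for transseries and Hardy fields. Uniqueness forces the asymptotic expansion of a solution to be free of logarithms, exponentials and irrational powers. This rigidity lets us treat all initial states at once.

Section~\ref{s:systems} introduces the systems and the terminology. Section~\ref{s:dwell} states the dwell time theorem, and Section~\ref{s:switching} the results on Zeno behavior. The proofs are collected in Section~\ref{s:proofs}, and Section~\ref{s:conclusions} concludes.

\section{Piecewise affine and semialgebraic systems}\label{s:systems}

A subset of $\R^n$ is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is; it need not be continuous. Analytic semialgebraic maps and manifolds are called \emph{Nash}. We use the basic theory of these objects freely \cite{bcr}. The empty set is the only set of negative dimension, and $\norm{\cdot}$ is the maximum norm.

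We study the differential inclusion
\begin{equation}\label{e:inc}
\dot x(t)\in F(x(t)),\qquad x(t)\in\R^n .
\end{equation}

\begin{definition}\label{d:system}
We call \eqref{e:inc} a \emph{semialgebraic Filippov system} if $F$ is locally bounded, has nonempty convex values, and has a closed semialgebraic graph. Such a system comes with an arbitrary but fixed partition of $\R^n$ into finitely many semialgebraic sets, called \emph{modes}.
\end{definition}

\begin{example}[Piecewise affine systems]\label{x:pwa}
Let $\Xi_1,\dots,\Xi_r$ be closed polyhedra that cover $\R^n$ and have nonempty, pairwise disjoint interiors. Put $I(x)=\{i\mid x\in\Xi_i\}$ and
$$
F(x)=\conv\{A_ix+e_i\mid i\in I(x)\}.
$$
As modes we take the level sets of $I$. Those on which $I$ has more than one element carry the sliding motions. Two half-spaces give the bimodal systems of \cite{thuan14}. Piecewise polynomial systems on semialgebraic regions fit Definition~\ref{d:system} in the same way.
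\end{example}

A \emph{solution} is an absolutely continuous function on an interval that satisfies \eqref{e:inc} almost everywhere. Local solutions exist from every state \cite[\S7]{filippov}.

\begin{definition}
The system is \emph{right-unique} if any two solutions that agree at some time agree at all later times at which both are defined. In this case $\varphi(t,\xi)$, $t\geq0$, denotes the solution with initial state $\xi$. \emph{Left-uniqueness} is defined by reversing time.
\end{definition}

The map $\varphi$ is continuous where it is defined \cite[\S8]{filippov}.

\begin{definition}\label{d:zeno}
Let $x$ be a solution on $[0,b]$. A time in $(0,b)$ is \emph{regular} if, on some neighborhood of it, $x$ is analytic and lies in a single mode. All other times in $[0,b]$ are \emph{switching times}. They form a closed set $E=E^{(0)}$. Let $E^{(k+1)}$ be the set of accumulation points of $E^{(k)}$. The \emph{Zeno order} of $x$ is the supremum of the integers $k$ with $E^{(k)}\neq\varnothing$. The limit of a strictly decreasing (increasing) sequence in $E$ is a \emph{left} (\emph{right}) \emph{Zeno time}.
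\end{definition}

Zeno order $0$ means that there are finitely many switchings. The words left and right are used as in \cite{thuan14}. Unlike that paper, we do not regard the interior of an analytic sliding arc as a continuum of switchings.

\begin{example}\label{x:spiral}
Consider the classical piecewise constant system \cite{filippov}
$$
\dot x_1=-\sgn x_1+2\sgn x_2,\qquad \dot x_2=-2\sgn x_1-\sgn x_2 .
$$
Away from the origin, solutions cross the axes transversally and $|x_1|+|x_2|$ decreases at rate $2$. Hence the system is right-unique. Every nonzero solution reaches the origin in finite time after infinitely many turns. So right-uniqueness does not exclude right Zeno times. The time-reversed system has left Zeno times, and it is not right-unique.
\end{example}

\section{Dwell time of unique solutions}\label{s:dwell}

Our first result describes how the solutions of a right-unique system begin.

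\begin{theorem}\label{t:dwell}
For every right-unique semialgebraic Filippov system, the following statements hold.
\begin{enumerate}
\item There is a semialgebraic function $\delta:\R^n\to(0,1]$ such that, for every $\xi$, the solution $\varphi(\cdot,\xi)$ exists on $[0,\delta(\xi)]$, and on $(0,\delta(\xi)]$ it is analytic and lies in a single mode.
\item There is a semialgebraic map $f$ with $f(\xi)\in F(\xi)$ for all $\xi$ such that $\varphi(\cdot,\xi)$ has right derivative $f(\xi)$ at $t=0$.
\item For every $\xi$ there is a positive integer $q$ such that $\varphi(t,\xi)$ has an asymptotic expansion in powers of $t^{1/q}$ as $t\downarrow0$.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{s:proofs}. The first statement is the main one. The function $\delta$ cannot be continuous in general, since a state may lie just in front of a switching surface. What matters is that it is semialgebraic. Its restriction to \emph{any} semialgebraic set is then continuous outside a subset of smaller dimension. Hence each further level of accumulation of switching times costs at least one dimension.

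\section{Switching behavior}\label{s:switching}

A topological obstruction in codimension two saves one more dimension than this count suggests.

\begin{theorem}\label{t:zeno}
For every right-unique semialgebraic Filippov system in $\R^n$, there are closed semialgebraic sets $Y_1,Y_2,\dots$ with
$$
\dim Y_1\leq n-2,\qquad \dim Y_k\leq n-k-2\quad(k\geq2),
$$
such that every solution $x$ on a compact interval has the following properties.
\begin{enumerate}
\item It has no left Zeno time, so its set $E$ of switching times is well-ordered.
\item If $k\geq1$ and $t\in E^{(k)}$, then $x(t)\in Y_k$.
\item Its Zeno order is at most $\max\{1,n-2\}$, and is $0$ if $n=1$. For $n\geq3$, the order type of $E$ is less than $\omega^{n-1}$.
\item If $t^*$ is a right Zeno time, then there is a solution that reaches $x(t^*)$ at time $t^*$ and does not coincide with $x$ on any interval $(t^*-\epsilon,t^*]$.
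\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:sharp}
For every $n\geq2$, some right-unique semialgebraic Filippov system in $\R^n$ has a solution of Zeno order $\max\{1,n-2\}$. For $n=2,3$, the system can be chosen piecewise affine.
\end{theorem}

Both theorems are proved in Section~\ref{s:proofs}. We record what they say about the solution concepts compared in \cite{thuan14}. In Example~\ref{x:pwa}, a solution is \emph{Carath\'eodory} if for almost every $t$ there is an index $i$ with $x(t)\in\Xi_i$ and $\dot x(t)=A_ix(t)+e_i$. It is \emph{forward Carath\'eodory} if every time other than the final one is followed by an open interval on which a single index works.

\begin{corollary}\label{c:pwa}
In a right-unique piecewise affine system with any number of modes, every Carath\'eodory solution is forward Carath\'eodory. If the system is also left-unique, then every solution has finitely many switching times on each compact interval.
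\end{corollary}

\begin{proof}
By Theorem~\ref{t:dwell}, each time is followed by an open interval on which $x$ is analytic and $I(x(t))$ is constant. For some index $i$ in this constant set, the equation $\dot x=A_ix+e_i$ holds on a set of positive measure. By analyticity it holds on the whole interval. The second claim follows from statements 1 and 4 of Theorem~\ref{t:zeno}.
\end{proof}

A continuous piecewise affine vector field is Lipschitz. The corollary therefore also explains the absence of Zeno behavior found in \cite{camlibel,thuan11}.

\section{Proofs}\label{s:proofs}

\subsection{Proof of Theorem~\ref{t:dwell}}

We first find a solution that does not oscillate. We then use uniqueness to show that its expansion is a Puiseux series, in a way that is stable along sequences of initial states. Finally, we enclose the solution in a thin tube whose algebraic complexity is bounded independently of the initial state.

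\subsubsection{Hardy fields and transseries}

A \emph{Hardy field} is a field of germs of differentiable real functions at $s=+\infty$ that is closed under $\partial=d/ds$. Each of its elements has eventually constant sign and has a limit in $[-\infty,+\infty]$.

Let $K$ be an ordered field with a derivation $\partial$ and a convex subring $\calO\ni1$. We write $a\prec b$ if $b\notin a\calO$. The field $K$ is a \emph{pre-$H$-field} \cite[Section~10.5]{adh} if
\begin{equation}\label{e:H}
a>\calO\ \Longrightarrow\ \partial a>0,\qquad\qquad
a\in\calO,\ \ 0\neq b\prec1\ \Longrightarrow\ \partial a\prec\partial b/b .
\end{equation}
Hardy fields, among them $\R(s)$, are pre-$H$-fields if $\calO$ consists of the elements bounded by a real number. So is the real closed field $\T\supseteq\R(s)$ of transseries \cite{dmm}, \cite[Appendix~A]{adh}. Since we work near the initial time, we put
$$
t=1/s,\qquad \dot a=-s^2\partial a,\qquad \theta a=t\dot a .
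$$

A \emph{condition} on a tuple $y$ is a finite Boolean combination of relations $p(y)=0$, $p(y)>0$ and $p(y)\prec\tilde p(y)$. Here $p$ and $\tilde p$ are polynomials over $\R(s)$ in $y$ and its derivatives. Semialgebraic sets and maps are interpreted in ordered extensions of $\R$ through their defining inequalities. We use the following known result.

\begin{proposition}[\cite{adh,adh24}]\label{p:adh}
\leavevmode
\begin{enumerate}
\item If a condition has a solution in some pre-$H$-field extending $\R(s)$, then it has a solution in $\T$, and also a solution in some Hardy field containing $\R(s)$.
\item If a condition depends polynomially on finitely many real parameters, then the set of parameter values for which it has a solution in $\T$ is semialgebraic.
\end{enumerate}
\end{proposition}

In the terminology of these works, every pre-$H$-field has an $H$-closed extension, and $\T$ is $H$-closed \cite{adh}. Maximal Hardy fields are $H$-closed as well \cite{adh24}. Any two $H$-closed extensions of $\R(s)$ are elementarily equivalent over $\R(s)$. This follows from quantifier elimination \cite[Theorem~16.0.1]{adh}, because the grounded field $\R(s)$ has only one $\Lambda\Omega$-cut \cite[Section~16.3]{adh}. That gives statement 1. Statement 2 follows from \cite[Theorem~16.0.2(ii)]{adh}. See also \cite[Corollaries~4 and~7]{adh24}.

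The condition of interest to us is
\begin{equation}\label{e:ivp}
x_i-\xi_i\prec1\quad(i=1,\dots,n),\qquad \dot x\in F(x).
\end{equation}
A solution of \eqref{e:ivp} in a Hardy field is a $C^1$ function of $t$ on some interval $(0,\epsilon)$. It tends to $\xi$ and has bounded derivative. It is therefore a solution of \eqref{e:inc} with initial state $\xi$.

\subsubsection{A solution that does not oscillate}

This step does not use uniqueness.

\begin{proposition}\label{p:exist}
For every semialgebraic Filippov system and every $\xi$, condition \eqref{e:ivp} has a solution in $\T$ and a solution in a Hardy field containing $\R(s)$.
\end{proposition}

Related existence results are the intermediate value theorem for a scalar differential polynomial \cite{hoeven,adh24}, and the existence of a Hardy field orbit at an isolated zero of a polynomial vector field in odd dimension \cite[Corollary~8.4]{sinks}. Our proof rests on the observation that \eqref{e:H} holds if $\partial a/a$ is roughly proportional to $\log|a|$. We set $0\log0=0$.

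\begin{lemma}\label{l:log}
Let $\calP$ be a finite set of polynomials on $\R^d$, and let $B\subset\R^d$ be compact. There is a constant $L\geq1$ such that for every $\zeta\in B$ some $w\in\R^d$ satisfies
\begin{equation}\label{e:log}
\big|\nabla p(\zeta)\cdot w-p(\zeta)\log|p(\zeta)|\big|\leq L\,|p(\zeta)|\qquad\text{for all }p\in\calP .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $0\notin\calP$. Apply resolution of singularities \cite[Corollary~4.9]{bm} to the product of the elements of $\calP$. It gives an analytic manifold and a proper surjective analytic map $\pi$ from it onto $\R^d$ with the following property. Near each point there are coordinates $z$ in which every $p\circ\pi$ has the form $u(z)z^\beta$, with $u$ nowhere zero. The continuous vector field $V=\sum_jz_j\log|z_j|\,\partial/\partial z_j$ satisfies $V(z^\beta)=z^\beta\log|z^\beta|$, also where $z^\beta=0$. Hence
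$$
V(uz^\beta)=uz^\beta\log|uz^\beta|+uz^\beta\big(Vu/u-\log|u|\big).
$$
The compact set $\pi^{-1}(B)$ is covered by finitely many compact subsets of such charts, and the last bracket is bounded on each of them. Take $w=D\pi\cdot V$ at a preimage of $\zeta$.
\end{proof}

Translate the state so that $\xi=0$. Choose $M\geq1$ with $\norm v\leq M$ whenever $v\in F(x)$ and $\norm x\leq1$. Let $\mathcal A=\R[t,X_0,X_1,\dots]$, where each $X_k$ is an $n$-tuple of indeterminates. Give $\mathcal A$ the $\R$-linear derivation with $\partial t=-t^2$ and $\partial X_k=X_{k+1}$.

\begin{lemma}\label{l:jet}
For every finite $\calP\subset\mathcal A$ there is a constant $L\geq1$ with the following property. For all sufficiently small $t>0$, there are a point $\zeta=(t,x_0,x_1,\dots)$ and a number $\kappa>0$ such that
\begin{gather}
\norm{x_0}\leq2Mt,\qquad -x_1/t^2\in F(x_0),\label{e:jet1}\\
\big|\kappa\,(\partial p)(\zeta)-p(\zeta)\log|p(\zeta)|\big|\leq L\,|p(\zeta)|\qquad\text{for all }p\in\calP.\label{e:jet2}
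\end{gather}
\end{lemma}

\begin{proof}
Choose $m\geq1$ such that $\calP$ involves only $t,X_0,\dots,X_{m-1}$. Apply Lemma~\ref{l:log} on $[0,1]\times[-1,1]^{n(m+1)}$ to $\calP$ together with all coordinate functions. Let $W(\zeta)$ be the nonempty convex set of vectors $w=(w_t,w_0,\dots,w_m)$ that satisfy \eqref{e:log} for this larger family. The coordinate functions give
$$
|w_t-t\log t|\leq Lt,\qquad \norm{w_k}\leq1+L .
$$
Fix a small $t>0$. Then $w_t$ is negative and bounded away from zero. So $\Delta(\zeta)=\{w/w_t\mid w\in W(\zeta)\}$ is nonempty and convex, and it is bounded with closed graph as a function of $(x_0,\dots,x_m)$. On the box $B_t=[-2Mt,2Mt]^n\times[-1,1]^{nm}$, define
$$
\Psi(x_0,\dots,x_m)=\big\{(d_0-v,\ x_1+t^2d_0,\ \dots,\ x_m+t^2d_{m-1})\ \big|\ (1,d_0,\dots,d_m)\in\Delta(\zeta),\ v\in F(x_0)\big\}.
$$
This map is bounded, has closed graph, and has nonempty convex values.

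On a face $x_{0,i}=\pm2Mt$, inequality \eqref{e:log} for the coordinate $X_{0,i}$ gives $d_{0,i}=\pm2M(1+o(1))$, uniformly as $t\to0$. Moreover $t^2d_k\to0$ uniformly. For small $t$, every element of $\Psi$ therefore points strictly outward on every face of $B_t$. Let $\Pi$ be the Euclidean projection onto $B_t$. Kakutani's theorem, applied to $(x,\psi)\mapsto\{\Pi(x-\psi)\}\times\Psi(x)$, gives $x\in B_t$ and $\psi\in\Psi(x)$ with $x=\Pi(x-\psi)$. The point $x$ cannot lie on a face, so $\psi=0$.

Thus $d_0\in F(x_0)$ and $x_{k+1}=-t^2d_k$ for $k<m$, which gives \eqref{e:jet1}. For $p\in\calP$ we get $(\partial p)(\zeta)=-t^2\,\nabla p(\zeta)\cdot w/w_t$. So \eqref{e:jet2} holds with $\kappa=-w_t/t^2$. Put $x_k=0$ for $k>m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:exist}]
Write $\exp_j$ for the $j$-th iterate of $\exp$. For each finite $\calP\subset\mathcal A$, take $L_\calP$, $\zeta_\calP$ and $\kappa_\calP$ from Lemma~\ref{l:jet}, with $1/t_\calP>\exp_{|\calP|}(L_\calP)$. Choose an ultrafilter on the set of all such $\calP$ that contains $\{\calP\mid p\in\calP\}$ for every $p\in\mathcal A$. In the corresponding ultrapower $\R^*$, the chosen families define $L$, $\zeta=(t,x_0,x_1,\dots)$ and $\kappa>0$. These satisfy \eqref{e:jet1}, and they satisfy \eqref{e:jet2} for all $p\in\mathcal A$.

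By \eqref{e:jet2}, $p(\zeta)=0$ implies $(\partial p)(\zeta)=0$. Hence $\partial$ induces a derivation of the ordered field $K=\R(t,x_0,x_1,\dots)\subseteq\R^*$. Applying \eqref{e:jet2} to a numerator and a denominator gives
\begin{equation}\label{e:dagger}
\big|\kappa\,\partial a/a-\log|a|\big|\leq2L\qquad\text{for all }a\in K\setminus\{0\}.
\end{equation}
Let $\calO^*$ be the set of $a\in\R^*$ with $|a|\leq\exp_j(L)$ for some $j\in\mathbb N$. It is a convex subring that contains $\R$ and $L$ and is closed under $\exp$. It does not contain $s=1/t$. Put $\calO=\calO^*\cap K$.

We verify \eqref{e:H}. If $a\in K$ and $a>\calO$, then $\log a>\calO^*$, so $\partial a>0$ by \eqref{e:dagger}. If $a\in\calO$, then $|\kappa\,\partial a|\leq1+a^2+2L|a|$, so $\kappa\,\partial a\in\calO^*$. If $0\neq b\prec1$, then $\log|b|\notin\calO^*$, so $\kappa\,\partial b/b\notin\calO^*$. The last two facts give $\partial a\prec\partial b/b$.

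Since $\partial s=1$ and $s>\calO$, the field $K$ is a pre-$H$-field extending $\R(s)$. By \eqref{e:jet1}, $x_0$ solves \eqref{e:ivp} in $K$. Now apply Proposition~\ref{p:adh}.
\end{proof}

\subsubsection{Consequences of right-uniqueness}

From now on the system is right-unique. Two distinct solutions of \eqref{e:ivp} in $\T$ would give two distinct solutions in a Hardy field, by Proposition~\ref{p:adh}. So \eqref{e:ivp} has exactly one solution $\hat x_\xi\in\T^n$. Its only solution in any Hardy field is the germ of $\varphi(\cdot,\xi)$. Adding a condition or its negation to \eqref{e:ivp}, we obtain:
\begin{equation}\label{e:same}
\text{$\hat x_\xi$ and the germ of $\varphi(\cdot,\xi)$ at $t=0^+$ satisfy the same conditions.}
\end{equation}
In particular, $\varphi(t,\xi)$ lies either inside a given semialgebraic set for all small $t>0$, or outside it for all small $t>0$. By Proposition~\ref{p:adh}, the states $\xi$ for which it lies inside form a semialgebraic set.

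The bounded germ $\dot\varphi(\cdot,\xi)$ has a limit $f(\xi)\in F(\xi)$. The graph of $f$ consists of the pairs $(\xi,v)$ for which \eqref{e:ivp} has a solution with $\dot x_i-v_i\prec1$ for all $i$. So $f$ is semialgebraic, and statement 2 of Theorem~\ref{t:dwell} is proved. By uniqueness, every solution has right derivative $f(x(t))$ at every time $t$ other than the final one.

Let $\HH\subset\T$ be the real closed field of all series $\sum_{\alpha\in\Q}c_\alpha t^\alpha$ with real coefficients and well-ordered support.

\begin{lemma}\label{l:rational}
For every $\xi$, we have $\hat x_\xi\in\HH^n$.
\end{lemma}

\begin{proof}
We recall some facts about $\T$ from \cite{dmm}. A transseries is a formal sum of real multiples of monomials $\mathfrak m=\exp h$, where all monomials of $h$ are infinitely large. Its sign is that of its leading coefficient. The substitution $a\mapsto a\circ(2s)$ is an automorphism of the ordered field $\T$ that commutes with $\exp$, with infinite sums and with $\theta$. The positive infinite elements form a group under composition.

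Call a monomial $\mathfrak n$ \emph{slow} if $\log\mathfrak n\prec\log s$. Let $\T_0$ be the field of transseries with only slow monomials. If $\mathfrak n$ is slow, then so is every monomial of $\log\mathfrak n$. Induction on the exponential height, starting from powers of iterated logarithms, shows that $\T_0$ is closed under $\theta$ and under the substitution. Let $\T_1$ be the field of transseries of the form $\sum_{\alpha\in\R}a_\alpha t^\alpha$ with $a_\alpha\in\T_0$. It is closed under both operations too. Its monomials are exactly those lying between two real powers of $t$.

Consider the ring of transseries that are bounded by some power of $s$. Each of its elements is, in a unique way, the sum of an element of $\T_1$ and an element smaller in absolute value than all powers of $t$. The elements of the second kind form a convex ideal that is closed under $\theta$. So the projection onto $\T_1$ is a ring homomorphism that commutes with $\theta$ and preserves weak inequalities. The graph of $F$ is closed. Hence it is a finite union of sets defined by weak polynomial inequalities \cite[Theorem~2.7.2]{bcr}. The projection of $\hat x_\xi$ therefore solves \eqref{e:ivp}, and uniqueness gives $\hat x_\xi\in\T_1^n$.

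Let $\chi:(\R,+)\to(\R_{>0},\cdot)$ be any homomorphism that is trivial on $\Q$. Define a map on $\T_1$ by
$$
\sigma_\chi\Big(\sum a_\alpha t^\alpha\Big)=\sum\chi(\alpha)\,\big(a_\alpha\circ(2s)\big)\,t^\alpha .
$$
This is the substitution followed by multiplication of each monomial $\mathfrak n t^\alpha$ by $2^\alpha\chi(\alpha)$. So it is an order-preserving field homomorphism. It fixes $\R$ and $t$. It commutes with $\theta$, since $\theta(at^\alpha)=(\theta a+\alpha a)t^\alpha$. Thus it maps solutions of \eqref{e:ivp} to solutions, and so it fixes $\hat x_\xi$.

The coefficients of each component of $\hat x_\xi$ therefore satisfy $\chi(\alpha)\,a_\alpha\circ(2s)=a_\alpha$ for every $\chi$. For irrational $\alpha$ the value $\chi(\alpha)$ is arbitrary, so $a_\alpha=0$. For rational $\alpha$ we get $a_\alpha\circ(2s)=a_\alpha$. Suppose that $a_\alpha\notin\R$. Subtract its constant term, and then invert and change sign if necessary. This yields a positive infinite $a$ with $a\circ(2s)=a\circ s$, which is impossible in a group. Hence $a_\alpha\in\R$.
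\end{proof}

Next we refine the modes. Call a Nash submanifold $S$ on which $f$ is Nash \emph{persistent} if $f$ is everywhere tangent to it. By uniqueness, a solution that starts in $S$ then stays in $S$ for a positive time. Call $S$ \emph{transient} if $\varphi(t,\xi)\notin S$ for every $\xi\in S$ and all small $t>0$.

\begin{lemma}\label{l:strata}
There are closed semialgebraic sets $\R^n=Z_n\supseteq\dots\supseteq Z_0\supseteq Z_{-1}=\varnothing$ with $\dim Z_d\leq d$ and the following properties. The connected components of $Z_d\setminus Z_{d-1}$ are called the $d$-dimensional \emph{strata}.
\begin{enumerate}
\item Each $d$-dimensional stratum lies in one mode and is the image of $U=(0,1)^d$ under a Nash embedding $\gamma$. The map $f$ is Nash on it, and it is persistent or transient.
\item Each point of an $(n-1)$-dimensional stratum has a neighborhood that $Z_{n-1}$ divides into two sides. On each side, the derivative along $f$ of the Euclidean distance $\dist(\cdot,Z_{n-1})$ exists and has constant sign $+$, $-$ or $0$.
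\end{enumerate}
\end{lemma}

\begin{proof}
Given $Z_d$, we build $Z_{d-1}$ from finitely many sets of dimension less than $d$. First discard a closed set so that the remainder $V$ is a $d$-dimensional Nash manifold, possibly empty, on which $f$ is Nash and the mode is locally constant. Let $V^+$ be the semialgebraic set of points of $V$ whose solution stays in $V$ for a positive time. Discard the closure of the boundary of $V^+$ in $V$. On $V^+$ the map $f$ is tangent to $V$, and from the other points the solution leaves $V$ at once. So each remaining component is persistent or transient, and so are its open semialgebraic subsets.

For $d=n-1$, divide $\R^n\setminus Z_{n-1}$ into the four semialgebraic sets on which the derivative in statement 2 is positive, negative, zero or undefined. The union $B$ of their boundaries in $\R^n\setminus Z_{n-1}$ has dimension at most $n-1$. Hence $\overline B\cap Z_{n-1}\subseteq\overline B\setminus B$ has dimension at most $n-2$, and we discard it. Statement 2 follows, because the distance to a Nash hypersurface is smooth on both sides near it.

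Finally, decompose what is left into Nash images of open cubes \cite[Proposition~2.9.10]{bcr} and discard those of dimension less than $d$. The remaining ones are open in $Z_d$, so the union $Z_{d-1}$ of all discarded sets is closed.
\end{proof}

On a persistent stratum, let $g:U\to\R^d$ be the Nash map with $D\gamma\cdot g=f\circ\gamma$. Suppose that a solution lies in one stratum on an open time interval. Then the stratum is persistent, and the solution equals $\gamma(y)$ with $\dot y=g(y)$. In particular it is analytic there.

\subsubsection{Expansions along a sequence of states}

Fix a sequence $(\xi_j)$ in $\R^n$ and a nonprincipal ultrafilter on $\mathbb N$. We say that a property holds for \emph{most} $j$ if it holds on a set in the ultrafilter. Let $\R^*$ and $\HH^*$ now denote the ultrapowers of $\R$ and $\HH$ for this ultrafilter. The sequences $(\xi_j)$ and $(\hat x_{\xi_j})$ define $\xi^*\in(\R^*)^n$ and $x^*\in(\HH^*)^n$. Let $K$ be the real closure of $\R^*(t,x^*)$ in $\HH^*$. By \eqref{e:same} we have $\dot x^*=f(x^*)\in K^n$, so $K$ is closed under $\theta$. Let
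$$
\LL=\bigcup_{q\geq1}\R^*((t^{1/q}))
$$
be the real closed field of Puiseux series over $\R^*$. The point of the next lemma is that $q$ is an ordinary integer.

\begin{lemma}\label{l:puiseux}
There is an embedding of ordered fields $K\to\LL$ that fixes $\R^*$ and $t$ and commutes with $\theta$.
\end{lemma}

\begin{proof}
Write $o(1)$ for elements that are smaller in absolute value than every positive element of $\R^*$. We first show that every nonzero $a\in K$ has the form
\begin{equation}\label{e:lead}
a=c\,t^\alpha(1+o(1)),\qquad c\in\R^*\setminus\{0\},\quad\alpha\in\Q .
\end{equation}
Fix an integer $D$. Consider the set of $\alpha\in\R$ for which there are a state $\xi$ and a real polynomial $p$ of degree at most $D$ such that $u=p(t,\hat x_\xi)$ satisfies $u\neq0$ and $\theta u-\alpha u\prec u$. This set is semialgebraic by Proposition~\ref{p:adh}. By Lemma~\ref{l:rational} it is the set of leading exponents of these elements $u$, and it is contained in $\Q$. So it is finite.

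It follows that the components of any nonzero $a\in\R^*[t,x^*]$ have the same leading exponent for most $j$. This gives \eqref{e:lead} for such $a$, and hence on $\R^*(t,x^*)$. Consider the valuation whose ring is the convex hull of $\R^*$. On $\R^*(t,x^*)$, its value group lies in $\Q$ and its residue field is $\R^*$. Passing to the real closure replaces the value group by its divisible hull and the residue field by its real closure. So \eqref{e:lead} holds on $K$. We write $\alpha=\ord a$ and $\ord0=\infty$. Looking at components in $\HH$, we also see that
\begin{equation}\label{e:theta}
\theta a=(\ord a+o(1))\,a\qquad\text{for all }a\in K\setminus\{0\}.
\end{equation}

Now fix $a\in K$ and remove leading terms one at a time. Either $a$ is a finite sum of terms $ct^\alpha$, or we obtain rational numbers $\alpha_0<\alpha_1<\cdots$ and partial sums $b_l=\sum_{i<l}c_it^{\alpha_i}$ with $a-b_l=c_lt^{\alpha_l}(1+o(1))$. In the second case we show that the $\alpha_l$ have a common denominator. The argument follows the idea of Grigoriev and Singer \cite{gs}.

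The field $K$ has finite transcendence degree over $\R^*(t)$. So for some $r$ there is a nonzero polynomial $Q$ over $\R^*[t]$ with $Q(\bar a)=0$, where $\bar a=(a,\theta a,\dots,\theta^ra)$. Let $\mu_k$ be the least value of $\ord$ on the $k$-th order partial derivatives of $Q$ at $\bar a$. Then $\mu_0=\infty$, and some $\mu_k$ is finite. Since $(\alpha_l)$ is strictly increasing, there is an integer $m\geq1$ that is the unique minimizer of $k\mapsto\mu_k+k\alpha_l$ for all large $l$.

Choose a partial derivative $R$ of $Q$ of order $m-1$ such that $\ord$ takes the value $\mu_m$ on some first partial derivative of $R$ at $\bar a$. Expand $R(\bar b_l)$ about $\bar a$. For large $l$, the terms of degree $k\neq1$ have $\ord$ at least $\mu_{k+m-1}+k\alpha_l$, which exceeds $\mu_m+\alpha_l$. By \eqref{e:theta}, the linear term is
$$
-c_l\,t^{\mu_m+\alpha_l}\big(\lambda(\alpha_l)+o(1)\big),
$$
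where $\lambda$ is a nonzero polynomial over $\R^*$ that does not depend on $l$. Hence $\ord R(\bar b_l)=\mu_m+\alpha_l$ for all large $l$. But $R(\bar b_l)$ is a finite sum of terms whose exponents lie in the group generated by $1,\alpha_0,\dots,\alpha_{l-1}$. By induction, all $\alpha_l$ lie in the group generated by $1$, $\mu_m$ and finitely many of the $\alpha_i$. This group is $q^{-1}\mathbb Z$ for some $q$. In particular $\alpha_l\to\infty$.

Thus every $a\in K$ is approximated to arbitrarily high order by the partial sums of a unique element of $\LL$. Sending $a$ to this element preserves sums, products and signs. It commutes with $\theta$, because $\ord\theta u\geq\ord u$ for all $u\in K$.
\end{proof}

For a constant sequence, the proof shows that $\hat x_\xi$ is a Puiseux series with real coefficients. Together with \eqref{e:same}, this proves statement 3 of Theorem~\ref{t:dwell}.

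\subsubsection{Tubes}

Passing from a formal to a true solution of a singular differential equation by a fixed point argument is classical; see for instance \cite{kuznetsov}. We need a version whose hypotheses are semialgebraic.

A \emph{tube} at $\xi$ of size $q\in\mathbb N$ and length $\epsilon>0$ consists of a persistent stratum, with its data $d,U,\gamma,g$, and three functions of $t$. These are a vector $z(t)\in\R^d$, a matrix $P(t)\in\mathbb C^{d\times d}$ and a diagonal matrix $\Lambda(t)\in\mathbb C^{d\times d}$. Their entries are linear combinations of the powers $t^{k/q}$ with $|k|\leq q^2$. We require that, for all $t\in(0,\epsilon]$ and all $w\in\mathbb C^d$ with $\norm w\leq1$,
\begin{gather}
z+\re(Pw)\in U,\qquad\norm{\gamma(z+\re(Pw))-\xi}<\sqrt t,\label{e:T1}\\
\det P\neq0,\qquad|\re\Lambda_{kk}|>1\quad(k=1,\dots,d),\label{e:T2}\\
\norm{\rho(t,w)}<1,\label{e:T3}
\end{gather}
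where
$$
\rho(t,w)=tP^{-1}\big[g(z+\re(Pw))-\dot z+\mathrm i\,Dg(z)\im(Pw)-\dot Pw\big]-\Lambda w .
$$
For $d=0$, these requirements say only that the stratum is $\{\xi\}$.

\begin{lemma}\label{l:tube}
If there is a tube of length $\epsilon$ at $\xi$, then $\varphi(t,\xi)$ exists and lies in the stratum of the tube for all $t\in(0,\epsilon]$.
\end{lemma}

\begin{proof}
By \eqref{e:T2}, each $\re\Lambda_{kk}$ has constant sign. Put $t_k=0$ if it is negative and $t_k=\epsilon$ if it is positive. For continuous $w:(0,\epsilon]\to\mathbb C^d$ with $\norm{w(t)}\leq1$, define
$$
(\mathcal Tw)_k(t)=\int_{t_k}^t\exp\Big(\int_\tau^t\Lambda_{kk}(\sigma)\,\frac{d\sigma}\sigma\Big)\,\rho_k(\tau,w(\tau))\,\frac{d\tau}\tau .
$$
The exponential has modulus at most $\min\{\tau/t,t/\tau\}$, so $\norm{(\mathcal Tw)(t)}\leq1$ by \eqref{e:T3}. By dominated convergence, $\mathcal T$ is continuous for locally uniform convergence. Its image is locally equicontinuous. The Schauder--Tychonoff theorem gives a fixed point $w$, and this function solves $t\dot w=\Lambda w+\rho(t,w)$.

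Multiply this equation by $P/t$ and take real parts. We find that $y=z+\re(Pw)$ solves $\dot y=g(y)$. So $\gamma(y)$ solves \eqref{e:inc} on $(0,\epsilon]$, and it tends to $\xi$ as $t\downarrow0$ by \eqref{e:T1}. Its derivative is bounded, because $F$ is locally bounded. By uniqueness it equals $\varphi(\cdot,\xi)$.
\end{proof}

\begin{lemma}\label{l:size}
There is an integer $q_0$ such that every state has a tube of size at most $q_0$.
\end{lemma}

\begin{proof}
Otherwise, choose for each $j$ a state $\xi_j$ that has no tube of size at most $j$. We use the notation of Lemma~\ref{l:puiseux} for this sequence, and we identify $K$ with its image in $\LL$.

For small $t>0$, each $\varphi(t,\xi_j)$ lies in a persistent stratum, and for most $j$ it is the same one. Its dimension $d$ is positive, since otherwise these states would have tubes of size $1$. By \eqref{e:same}, $x^*=\gamma(y)$ for some $y\in\LL^d$ lying in $U$. The chain rule and $\dot x^*=f(x^*)$ give $\dot y=g(y)$. Since solutions are locally Lipschitz, we also have $\norm{x^*-\xi^*}\leq Mt$ for some $M\in\R^*$.

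Let $A=Dg(y)$. We apply the formal classification of linear differential systems \cite{levelt} over the algebraically closed field $\R^*[\mathrm i]$. It gives an invertible matrix $P_0$ over $\LL[\mathrm i]$ with
$$
tP_0^{-1}(AP_0-\dot P_0)=\Lambda_0+J .
$$
Here $\Lambda_0$ is diagonal, its entries are polynomials in $t^{-1/q}$ for some $q$, and $J$ is constant and strictly upper triangular. After multiplying $P_0$ by a constant diagonal matrix, we may assume that $\norm{Jw}\leq\norm w/2$ for all $w$.

For an integer $N$, put $z=y$, $P=t^NP_0$ and $\Lambda=\Lambda_0-NI$. With $h=\re(Pw)$ we obtain
$$
\rho(t,w)=Jw+tP^{-1}\big[g(y+h)-g(y)-Ah\big].
$$
By Tarski's transfer principle, $U$ is open, $\gamma$ is continuous and $g$ obeys Taylor's estimate over $\LL$. Hence there is $c\in\LL$, independent of $N$, such that for all large $N$ and all $w\in\LL[\mathrm i]^d$ with $\norm w\leq1$,
$$
\norm h\leq c\,t^N,\qquad\norm{\rho(t,w)-Jw}\leq c\,t^N .
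$$
Since $t^N\to0$ in $\LL$, conditions \eqref{e:T1} and \eqref{e:T3} hold over $\LL$ for large $N$, with $\xi^*$ in place of $\xi$. Each diagonal entry of $\Lambda_0$ violates \eqref{e:T2} for at most three integers $N$. So we can fix an $N$ for which all three conditions hold.

The vector $w$ ranges over a closed bounded set. Hence \eqref{e:T1}--\eqref{e:T3} are open conditions on the values of $z,\dot z,P,\dot P$. This is true over $\R$ by compactness, and over $\LL$ by transfer. The partial sums of a Puiseux series converge to it in $\LL$, together with their derivatives. We may therefore replace $z$ and $P$ by sufficiently long partial sums. Now $z$, $P$ and $\Lambda$ have the form required of a tube of some size $q$, with coefficients in $\R^*$ or $\R^*[\mathrm i]$.

The validity of \eqref{e:T1}--\eqref{e:T3} for all $w$ is then a semialgebraic condition on $t$ with parameters in $\R^*$. It holds at the element $t\in\LL$, which is positive and infinitesimal over $\R^*$. Hence it holds on an interval $(0,\epsilon]$ of $\R^*$. By \L o\'s's theorem, $\xi_j$ has a tube of size $q$ for most $j$. This contradicts the choice of $\xi_j$.
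\end{proof}

Consider the pairs $(\xi,\epsilon)$ with $0<\epsilon\leq1$ such that $\xi$ has a tube of length $\epsilon$ and size at most $q_0$. There are finitely many strata, and such a tube has boundedly many coefficients. By the Tarski--Seidenberg theorem, these pairs form a semialgebraic set. Let $\delta(\xi)$ be half the supremum of the admissible values of $\epsilon$. Then $\delta$ is semialgebraic, and it is positive by Lemma~\ref{l:size}. By Lemma~\ref{l:tube},
\begin{equation}\label{e:dwell}
\varphi(t,\xi)\text{ lies in a single persistent stratum for }0<t<2\delta(\xi).
\end{equation}
This proves statement 1 and completes the proof of Theorem~\ref{t:dwell}. \qed

\subsection{Proof of Theorem~\ref{t:zeno}}

Replacing the modes by the strata of Lemma~\ref{l:strata} can only enlarge $E$, and we do so. A time in $(0,b)$ is then regular exactly when the solution lies in one stratum near it. We put $Z_d=\varnothing$ for $d<0$.

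Statement 1 follows from \eqref{e:dwell}. For statement 4, apply Proposition~\ref{p:exist} to $-F$ at $x(t^*)$ and reverse time. This gives a solution that reaches $x(t^*)$ at time $t^*$ and lies in a single stratum just before. It cannot coincide with $x$ on any interval $(t^*-\epsilon,t^*]$.

For statement 2, we first locate the simple accumulations.

\begin{lemma}\label{l:codim}
There is a closed semialgebraic set $Y\supseteq Z_{n-3}$ with $\dim Y\leq n-3$ that has the following property. If $x$ is a solution and $t^*\in E^{(1)}$, then $x(t^*)$ lies in $Y$ or in a persistent stratum of dimension $n-2$.
\end{lemma}

\begin{proof}
Put $p=x(t^*)$. Clearly $p$ does not lie in an open stratum. Suppose that it lies in a stratum of dimension $n-1$. By Lemma~\ref{l:strata}, the distance to this stratum is monotone along solutions on each side near $p$. So a solution that stays near $p$ cannot leave the stratum and return to it. The times near $t^*$ at which $x$ lies in the stratum thus form an interval. This contradicts $t^*\in E^{(1)}$. Hence
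\begin{equation}\label{e:codim2}
x(E^{(1)})\subseteq Z_{n-2}.
\end{equation}

Take a semialgebraic triangulation of the one-point compactification of $\R^n$ that is compatible with the strata. Let $Y$ be the union of its $(n-3)$-skeleton in $\R^n$ and the closure of the set of discontinuities of $\delta|_{Z_{n-2}}$. Suppose that $p\notin Y$ and that the $(n-2)$-dimensional stratum $S$ containing $p$ is transient. We derive a contradiction.

The point $p$ is interior to a simplex of dimension $n-2$, and the link of this simplex is a circle. So $p$ has a neighborhood $V$ homeomorphic to $\R^{n-2}\times\R^2$ with the following structure. The set $Z_{n-2}\cap V=S\cap V$ corresponds to $\R^{n-2}\times\{0\}$. The rest of $Z_{n-1}\cap V$ corresponds to finitely many \emph{pages}, each the product of $\R^{n-2}$ with an open ray. The pages divide $V\setminus S$ into open \emph{sectors}. Each page and each sector lies in one stratum.

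Choose a small closed $(n-2)$-ball $B\subset S\cap V$ around $p$, and a number $\eta>0$, such that $\delta\geq\eta$ on $B$ and $\varphi([0,\eta]\times B)\subset V$.

\emph{The solution winds around $S$.} Choose $t_0\in(t^*-\eta,t^*)$ so close to $t^*$ that, on $(t_0,t^*)$, the solution $x$ stays in $V$ and can meet $S$ only in $B$. If it met $B$ in this interval, then by \eqref{e:dwell} it would not switch again before $t^*$. So it avoids $S$. If it met a persistent page, it would remain in that page until $t^*$, which is again impossible. By \eqref{e:codim2}, its switching times in $(t_0,t^*)$ are isolated. Therefore $x$ passes infinitely often from a sector through a transient page into a sector.

Each side of each page carries a sign from Lemma~\ref{l:strata}. This sign is constant, because the page is connected. A solution can leave a page only into a side with sign $+$, and it can arrive only from a side with sign $-$. So $x$ crosses every page that it meets, and it traverses every sector that it enters from one bounding side to the other. It follows that $x$ runs through all sectors in cyclic order, infinitely often. In particular, all pages are transient.

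\emph{The solutions leaving $S$ block the way.} By \eqref{e:dwell}, the connected set $\varphi((0,\eta]\times B)$ meets no transient stratum. So it lies in one sector $\Sigma$. Regard $\varphi$ on $[0,\eta]\times B$ as a singular $(n-1)$-chain, and let $\Gamma$ be its boundary. This cycle consists of $B$ and of the image of $([0,\eta]\times\partial B)\cup(\{\eta\}\times B)$. The latter image is compact and does not contain $p$. Hence, in a small product neighborhood $V'$ of $p$, the cycle $\Gamma$ is just $S\cap V'$, covered once.

Take a traversal of $\Sigma$ by $x$ that lies in $V'$. Close it up by an arc in $V'\setminus(\Sigma\cup S)$. The resulting loop winds once around $S$ in $V'$, so its linking number with $\Gamma$ is $\pm1$. It must therefore meet $\varphi([0,\eta]\times B)$, and it can do so only in $\Sigma$. Thus $x(t_1)=\varphi(\tau,\xi)$ for some $t_1\in(t_0,t^*)$, $\tau\in(0,\eta]$ and $\xi\in B$. By uniqueness, $p=\varphi(\tau+t^*-t_1,\xi)$, where $0<\tau+t^*-t_1<2\eta$. By \eqref{e:dwell}, $p$ lies in a persistent stratum. This contradicts the transience of $S$.
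\end{proof}

For a closed semialgebraic set $X$, let $X'$ be the closure of the set of discontinuities of $\delta|_X$. It is semialgebraic, and $\dim X'<\dim X$ if $X$ is nonempty. Put
$$
Y_1=Z_{n-2},\qquad Y_2=Y',\qquad Y_{k+1}=Y_k'\quad(k\geq2).
$$
These sets satisfy the stated dimension bounds. We use the following observation:
\begin{equation}\label{e:drop}
\text{if $t\in E^{(1)}$, $t_j<t$, $t_j\to t$ and $x(t_j)\in X$ for all $j$, then $x(t)\in X'$.}
\end{equation}
Indeed, by statement 1 each interval $(t_j,t)$ contains a switching time. So $\delta(x(t_j))\leq t-t_j\to0$, whereas $x(t)\in X$ and $\delta(x(t))>0$.

The case $k=1$ of statement 2 is \eqref{e:codim2}. Let $t\in E^{(2)}$, and choose a strictly increasing sequence $t_j\in E^{(1)}$ with limit $t$. If $x(t_j)\notin Y$, then $x(t_j)$ lies in a persistent stratum of dimension $n-2$, by Lemma~\ref{l:codim}. The solution remains in this stratum until it reaches $Z_{n-3}\subseteq Y$. This happens no later than the switching time $t_{j+1}$. So in all cases $x$ meets $Y$ during $[t_j,t_{j+1}]$, and \eqref{e:drop} gives $x(t)\in Y_2$. The cases $k\geq3$ follow from \eqref{e:drop} by induction.

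Finally, $Y_k$ is empty for $k>\max\{1,n-2\}$, and $Y_1$ is empty if $n=1$. A compact well-ordered set of reals with $E^{(k)}=\varnothing$ has order type less than $\omega^k$. This proves statement 3. \qed

\subsection{Proof of Theorem~\ref{t:sharp}}

Example~\ref{x:spiral} settles the case $n=2$, and adding the equation $\dot x_3=0$ settles $n=3$. For general $n$ we use the idea of Asarin and Maler \cite{asarin} of running a system on a shrinking cone, and we arrange that uniqueness holds at every state. In this proof, $|\cdot|$ is the Euclidean norm.

We prove the following claim by induction on $n\geq2$. There are a right-unique semialgebraic Filippov system $\dot x\in G(x)$ in $\R^n$ with $G(x)=\{0\}$ for $|x|\geq1$, a semialgebraic set $D$, and a periodic solution $x_{\mathrm p}$ such that the boundary of $\{t\mid x_{\mathrm p}(t)\in D\}$ has a nonempty $(n-2)$-th derived set. With $D$ and its complement as modes, the claim and Theorem~\ref{t:zeno} give the result.

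For $n=2$, multiply the rotation field by $\max\{0,1-|x|^2\}$, and let $D$ be a half-plane bounded by a line through the origin.

Suppose that $G$, $D$ and $x_{\mathrm p}$ are given in dimension $n$. Choose Lipschitz semialgebraic maps $h_1,h_2:\R^n\to\R^n$ with
$$
h_1(x)=0,\ \ h_2(x)=x_{\mathrm p}(0)\quad\text{for }|x|\leq2,\qquad\qquad h_1(x)=x,\ \ h_2(x)=0\quad\text{for }|x|\geq3 .
$$
Let $z$ run over the circle obtained from $[-1,1]$ by identifying the endpoints. For $X\in\R^n$ with $|X|<6$, consider
$$
\dot z=-1,\qquad
\dot X\in\begin{cases}G(X/z)+h_1(X/z)-X/z&\text{if }0<z<1,\\ \{h_2(X)\}&\text{if }-1<z<0.\end{cases}
$$
The right-hand side is bounded, and $\dot X=0$ for $|X|\geq3$. Multiply all velocities by a nonnegative Lipschitz semialgebraic function of $|X|$ that equals $1$ for $|X|\leq4$ and $0$ for $|X|\geq5$.

Identify the $z$-circle with the unit circle in $\R^2$ by a homeomorphism $c$ that is Nash with nonzero derivative on each of $[-1,0]$ and $[0,1]$. Transport the system to $\R^{n+1}$ by the embedding
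$$
(X,z)\mapsto\big((6+X_1)\,c(z),X_2,\dots,X_n\big),
$$
and extend it by $\{0\}$. On the two discs $z=0$ and $z=\pm1$, take the convex hull of all limiting velocities. The result is a semialgebraic Filippov system with compact support.

We check right-uniqueness, which is a local property. Where $|X|>3$, the vector $X$ is constant and $z$ moves at constant speed. Where $|X|<4$, all velocities cross the two discs strictly in the same direction, so solutions leave the discs at once. For $-1<z\leq0$, the equation for $X$ is Lipschitz. For $0<z\leq1$, the variables $x=X/z$ and $\tau=-\log z$ turn the system into
$$
dx/d\tau\in G(x)+h_1(x).
$$
This inclusion is the given right-unique one for $|x|<2$, and it is a Lipschitz equation for $|x|>1$. So the new system is right-unique.

It has the periodic solution given by $X=z\,x_{\mathrm p}(-\log z)$ for $0<z\leq1$ and by $X=-z\,x_{\mathrm p}(0)$ for $-1\leq z\leq0$. As the new set $D$, take $\{(X,z)\mid0<z<1,\ X/z\in D\}$. As $z\downarrow0$, the solution runs through infinitely many periods of $x_{\mathrm p}$ in finite time. Each period contributes a point of the $(n-2)$-th derived set. So the instant at which $z=0$ belongs to the $(n-1)$-th derived set. Rescaling the state space brings the support into the unit ball and completes the induction. \qed

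\section{Conclusions}\label{s:conclusions}

For autonomous piecewise affine and semialgebraic Filippov systems, right-uniqueness alone gives every solution a next mode, with a dwell time bounded below by a positive semialgebraic function of the state. Switching times can accumulate only in forward time, only at states where solutions merge, and only to depth $\max\{1,n-2\}$.

Several questions remain. The bound is optimal among semialgebraic systems, but we have not decided whether piecewise affine systems attain it for $n\geq4$. The proof gives no estimate for the complexity of the function $\delta$, and it offers no test for right-uniqueness itself. Inputs are covered only when they can be appended to the state so that the enlarged system is semialgebraic and right-unique. It would be of interest to treat general analytic inputs and piecewise analytic vector fields.

\end{document}
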